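# How Far Can Spiral Points Be Improved For The Sliced Wasserstein Distance Between Three-Dimensional Point Clouds?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the numerical evaluation of the sliced Wasserstein cost $SW_p^p$ in dimension three, which is an integral over the sphere. The benchmark of Petrovic, Bardenet and Desolneux (2026) recommends randomly rotated spiral points for this task, on empirical grounds. We quantify how much better one can do, for an integer order $p$, two fixed finitely supported measures, and a number $N\to\infty$ of directions. First, we show that $N^{5/2}$ times the variance of the spiral estimator converges to $\kappa\,(2\zeta(5)c^{-5}+4c^3/135)$. Here $c$ is the winding parameter of the spiral, and $\kappa$ is an explicit measure of the kinks of the integrand. Second, when $\kappa>0$, we prove that no consistent, rotation-invariant linear quadrature chosen independently of the data can asymptotically divide the mean squared error of the usual spiral by more than $3.19$, even with signed weights. With nonnegative weights, the factor is less than $3$. Third, we construct unbiased quadratures with nonnegative weights that gain a factor $2.96$. A simple reweighting of the spiral already gains $2.82$.

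## 1 Introduction

Spreading the nodes of a Monte Carlo quadrature evenly can lower its variance by orders of magnitude. On the sphere, much of the recent interest in such quadratures comes from the sliced Wasserstein (SW) distance, which averages one-dimensional transport costs over all directions. Each direction requires sorting the data, so one wants to use few of them.

Petrovic et al. (2026) compare determinantal point processes, repelled point processes, control variates and randomized grids on this problem. In dimension three, the fastest guarantee they list is a mean squared error of order $N^{-2}$, for the spherical ensemble. Yet their experiments are won by a randomly rotated spiral, for which they have no rate, and whose parameter $c=1.8$ they describe as arbitrary. They also ask for a better understanding of the spherical harmonic profile of the SW integrand. This leaves open whether the recommended method is nearly the best possible one, or only the best of those tried.

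We answer this question asymptotically, for finitely supported measures on $\mathbb R^3$ and integer $p$. The integrand then has kinks along great circles, and we show that a single number $\kappa$ governs its high-frequency profile. The resulting rate $N^{-5/2}$ is the one that approximation theory suggests for such a function. Our subject is the constant in front of it.

We make three contributions. First, we compute the exact asymptotic variance of the spiral. The choice $c=1.8$ turns out to be within $0.04\%$ of the best one. Second, we give two estimators that divide this variance by $2.82$ and $2.96$. Third, we prove a lower bound for each individual pair of measures with $\kappa>0$. It caps the gain of every consistent, rotation-invariant, data-independent linear rule at $3.19$, and below $3$ if the weights are nonnegative. Signed weights matter because control variates produce them. They escape the usual positivity arguments, and we handle them with a rank inequality.

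Section 2 sets up the quadratures and reviews earlier work. Section 3 determines the spectral profile of the integrand. Section 4 treats the spiral, Section 5 the new estimators, and Section 6 the lower bounds. Section 7 compares the constants. Two lemmas on the geometry of the spiral are proved in the appendix.

## 2 Isotropic quadratures on the sphere

### 2.1 Rules and their mean squared error

Let $\sigma$ be the uniform probability measure on $\mathbb S^2$, and write $Q(g)=\int g\,\mathrm dQ$. Let $(\mathsf Y_k^\ell)_{k\le 2\ell+1}$ be a real orthonormal basis of the spherical harmonics of degree $\ell$ in $L^2(\sigma)$. Let $P_\ell$ be the Legendre polynomial and $\lambda_\ell=\ell(\ell+1)$. For a function $g$ and a finite signed measure $Q$, set
$$
e_\ell(g)=\sum_k\sigma(g\mathsf Y_k^\ell)^2,\qquad
a_\ell(Q)=\sum_kQ(\mathsf Y_k^\ell)^2=(2\ell+1)\iint P_\ell(x\cdot y)\,\mathrm dQ(x)\,\mathrm dQ(y),
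$$
and $\|g\|_{H^3}^2=\sum_\ell(1+\lambda_\ell)^3e_\ell(g)$. Throughout, $h=N^{-1/2}$, and constants $C$ do not depend on $N$ or $\ell$.

**Definition 1.** An *$N$-node rule* is a random measure $Q=\sum_{i=1}^Nw_i\delta_{x_i}$, with real and possibly zero weights, whose law does not depend on the integrand. It is *isotropic* if this law is rotation-invariant. We write $\mathrm{MSE}(Q,g)=\mathbb E(Q(g)-\sigma(g))^2$. A sequence $(Q_N)$ is *consistent* if $\mathrm{MSE}(Q_N,\mathsf Y_k^\ell)\to0$ for every even $\ell\ge0$ and every $k$.

Independent sampling, *UnifOrtho*, the harmonic and spherical ensembles and the repelled binomial process, as described by Petrovic et al. (2026), are isotropic rules with nonnegative weights. Spherical harmonics control variates (Leluc et al., 2024) give isotropic rules with signed weights. Any rule becomes isotropic after an independent uniform rotation.

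Rotating an isotropic rule independently does not change its law. Conditioning on the rule and using Schur's orthogonality relations therefore gives
$$
\mathrm{MSE}(Q,g)=e_0(g)\,\mathbb E(Q(1)-1)^2+\sum_{\ell\ge1}\frac{e_\ell(g)}{2\ell+1}\,\mathbb E\,a_\ell(Q).\tag{1}
$$
This formula is standard. In the SW context, see Petrovic et al. (2026, Section 5) for *UnifOrtho*, and Clément and Steinerberger (2026) for general node sets.

### 2.2 The spiral and existing results

Fix $c>0$ and let $\omega=c\sqrt N$. The generalized spiral points (Rakhmanov et al., 1994; Bauer, 2000) are $x_i=\gamma(\theta_i)$, $1\le i\le N$, where
$$
\gamma(\theta)=(\sin\theta\cos\omega\theta,\ \sin\theta\sin\omega\theta,\ \cos\theta),\qquad
\theta_i=\arccos z_i,\qquad z_i=1-\frac{2i-1}{N}.
$$
The *spiral estimator* $S_N$ is the image of $\frac1N\sum_i\delta_{x_i}$ under a uniform rotation.

Hardin et al. (2016) prove that spiral points are equidistributed and well separated, and Nguyen et al. (2024) apply them to the SW distance. Brauchart et al. (2014) study point sets whose worst-case error in a Sobolev space $H^s$ has optimal order, and give numerical evidence for the spiral. Beltrán et al. (2026) prove this property for another explicit set when $1<s<2$. Such bounds involve unspecified constants, and thus cannot rank two rules with the same rate. Finally, Clément and Steinerberger (2026) point out that the SW integrand is even, so that one should spread lines rather than points. Our estimators use this symmetry too.

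## 3 The sliced Wasserstein integrand

For probability measures $\mu,\nu$ on $\mathbb R^3$ and $x\in\mathbb S^2$, let $f(x)=W_p^p(x_\#\mu,x_\#\nu)$, where $x_\#$ is the push-forward by $X\mapsto x\cdot X$. Then $SW_p^p(\mu,\nu)=\sigma(f)$. **Except in Proposition 7, $\mu$ and $\nu$ are fixed and finitely supported, and $p\ge1$ is an integer.**

### 3.1 The spectral profile

Consider the great circles orthogonal to the differences of two distinct points of $\operatorname{supp}\mu\cup\operatorname{supp}\nu$. They cut the sphere into cells on which the order of all projected atoms is fixed. The continuous even function $f$ is therefore a homogeneous polynomial of degree $p$ on each cell.

On each of these circles $\mathcal C$, let $\psi_{\mathcal C}$ be the jump of the normal derivative of $f$, that is, the sum of the two one-sided derivatives pointing away from $\mathcal C$. It is even and piecewise smooth. With $\mathrm ds$ denoting arc length, and each circle counted once, define
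$$
\kappa=\frac1{8\pi^2}\sum_{\mathcal C}\int_{\mathcal C}\psi_{\mathcal C}^2\,\mathrm ds .
$$

**Proposition 2.** *We have $e_\ell(f)=0$ for odd $\ell$. As $\ell\to\infty$ along even integers,*
$$
\frac{e_\ell(f)}{2\ell+1}=(2\kappa+o(1))\,\lambda_\ell^{-5/2}.
$$

**Proof.** The first claim holds because $f$ is even. For a harmonic $\mathsf Y$ of even degree $\ell$, Green's formula on each cell gives
$$
-\lambda_\ell\,\sigma(f\mathsf Y)=\sigma(f_0\mathsf Y)+\frac1{4\pi}\sum_{\mathcal C}\int_{\mathcal C}\psi_{\mathcal C}\mathsf Y\,\mathrm ds,
$$
where $f_0$ is bounded. In particular, $e_\ell(f_0)\to0$. Let $v_{\mathcal C,\ell}$ be the harmonic of degree $\ell$ that represents the term indexed by $\mathcal C$.

Take $\mathcal C$ as the equator, and use the corresponding complex harmonics of orders $|m|\le\ell$. Their squared moduli on $\mathcal C$ are constants $y_{\ell,m}$. If $\hat\psi_{\mathcal C}(m)$ are the Fourier coefficients of $\psi_{\mathcal C}$, then
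$$
\|v_{\mathcal C,\ell}\|^2=\tfrac14\sum_{|m|\le\ell}|\hat\psi_{\mathcal C}(m)|^2y_{\ell,m}.\tag{2}
$$
Only even $m$ contribute, and $\hat\psi_{\mathcal C}(m)=O(1/|m|)$.

The addition formula gives $\sum_my_{\ell,m}e^{\mathrm im\varphi}=(2\ell+1)P_\ell(\cos\varphi)$. Moreover, $P_\ell(\cos\varphi)=\sum_{k=0}^\ell b_kb_{\ell-k}e^{\mathrm i(\ell-2k)\varphi}$, with $b_k=4^{-k}\binom{2k}k\sim(\pi k)^{-1/2}$. Hence $y_{\ell,m}\to4/\pi$ for fixed even $m$. Separating the cases $|m|\le\ell/2$ and $|m|>\ell/2$ also gives $y_{\ell,m}\le C(1+|m|)^{1/2}$. By dominated convergence and Parseval's identity,
$$
\|v_{\mathcal C,\ell}\|^2\to\frac1{2\pi^2}\int_{\mathcal C}\psi_{\mathcal C}^2\,\mathrm ds .
$$

It remains to see that $\langle v_{\mathcal C,\ell},v_{\mathcal C',\ell}\rangle\to0$ for distinct circles. The tails of (2) are small uniformly in $\ell$, so it suffices to consider two harmonics of fixed orders $m,m'$ about axes at an angle $\alpha\in(0,\pi)$. Their inner product is a Wigner coefficient. Up to a bounded factor, it is the Jacobi polynomial $P_n^{(|m-m'|,|m+m'|)}(\cos\alpha)$, with $n=\ell-\max(|m|,|m'|)$. This is $O(\ell^{-1/2})$ (Szegő, 1975, Theorem 8.21.8). We conclude that $\lambda_\ell^2e_\ell(f)\to4\kappa$. $\square$

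The case $\kappa>0$ is the usual one. For $p=1$, it holds whenever $\mu\neq\nu$. Indeed, if $\kappa=0$, the linear forms on adjacent cells coincide, so $f$ is linear and even, hence zero.

For $p=2$, let $\mu,\nu$ be uniform on $M\ge2$ points $(X_i)$ and $(X'_k)$ in general position. Crossing the circle orthogonal to $X_i-X_j$ exchanges the partners $X'_k,X'_l$ of these two points. There, $|\psi_{\mathcal C}(x)|=\frac2M\|X_i-X_j\|\,|x\cdot(X'_k-X'_l)|$, so again $\kappa>0$.

### 3.2 Reduction to the heat kernel

Let $k_\tau(x,y)=\sum_\ell(2\ell+1)e^{-\tau\lambda_\ell}P_\ell(x\cdot y)$, and let $d$ be the geodesic distance. We use two classical facts. First, $0<k_\tau\le C\tau^{-1}e^{-d^2/(5\tau)}$ for $\tau\le1$. Second, $\tau k_\tau-e^{-d^2/(4\tau)}\to0$ uniformly as $\tau\to0$.

For a sequence of rules $(Q_N)$ and $u>0$, set
$$
\mathcal E_N(u)=\sum_{\ell\ge2\text{ even}}e^{-u\lambda_\ell/N}\,\mathbb E\,a_\ell(Q_N),\qquad
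\mathcal M[\mathcal E]=\frac1{\Gamma(5/2)}\int_0^\infty u^{3/2}\mathcal E(u)\,\mathrm du .
$$
We call the sequence *regular* if the following hold almost surely, with a deterministic $C$.

- **(R1)** All weights have modulus at most $C/N$, and every cap of radius $h$ contains at most $C$ nodes.
- **(R2)** For every even $g\in H^3$, $|Q_N(g)-\sigma(g)|\le Ch^3\|g\|_{H^3}$.

Under (R1), the Gaussian bound gives
$$
\sum_{\ell\ge0}e^{-u\lambda_\ell/N}a_\ell(Q_N)=\iint k_{u/N}\,\mathrm dQ_N\,\mathrm dQ_N\le C/u\qquad(u\le1).\tag{3}
$$
It also shows that, for fixed $u$, the nodes farther than $Rh$ from $x$ contribute uniformly little to $Q_N(k_{u/N}(x,\cdot))$ when $R$ is large. We call this *localization*.

By duality, (R2) gives $\sum_{\ell\ge2\text{ even}}(\lambda_\ell/N)^{-3}a_\ell(Q_N)\le C$. Since $e^{-s}\le6s^{-3}$, a regular sequence satisfies
$$
\mathcal E_N(u)\le C\min(u^{-1},u^{-3}).\tag{4}
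$$

**Lemma 3.** *Let $(Q_N)$ be isotropic rules, and let $\mathcal E\ge0$ be measurable.*

1. *If the sequence is consistent and $\liminf\mathcal E_N\ge\mathcal E$ pointwise, then $\liminf N^{5/2}\,\mathrm{MSE}(Q_N,f)\ge2\kappa\,\mathcal M[\mathcal E]$.*
2. *A regular sequence is consistent. If it satisfies $\limsup\mathcal E_N\le\mathcal E$ pointwise, with $\mathcal M[\mathcal E]<\infty$, then $\limsup N^{5/2}\,\mathrm{MSE}(Q_N,f)\le2\kappa\,\mathcal M[\mathcal E]$.*

**Proof.** We have $\mathcal M[e^{-u\lambda_\ell/N}]=N^{5/2}\lambda_\ell^{-5/2}$. Given $\varepsilon>0$, choose $\ell_0$ beyond which the $o(1)$ in Proposition 2 has modulus at most $\varepsilon$.

For the first claim, discard the degrees below $\ell_0$ from (1) and from $\mathcal E_N$. By consistency, this leaves $\liminf\mathcal E_N$ unchanged. Apply Fatou's lemma and let $\varepsilon\to0$.

For the second claim, (R2) gives consistency, and shows that the degrees below $\ell_0$ contribute $O(N^{-3})$ to (1). The others contribute at most $(2\kappa+\varepsilon)N^{-5/2}\mathcal M[\mathcal E_N]$. The reverse Fatou lemma applies thanks to (4). $\square$

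## 4 On the variance of the spiral estimator

It costs nothing to allow weights. Let $w$ be a smooth function on $[-1,1]$ with $w(z)+w(-z)=2$, also viewed as a function of the height on the sphere. Let $S_N^w$ be the image of $\frac1N\sum_iw(z_i)\delta_{x_i}$ under a uniform rotation. Since $z_{N+1-i}=-z_i$, the weights sum to one, and $S_N^w$ is unbiased. The case $w=1$ is $S_N$.

The next two lemmas are proved in the appendix.

**Lemma 4.** *The spiral satisfies (R1), and $|\frac1N\sum_ig(x_i)-\sigma(g)|\le Ch^3\|g\|_{H^3}$ for all $g\in H^3$.*

**Lemma 5.** *For $u>0$, let $D_N^\pm=N^{-2}\sum_{i,j}w(z_i)w(z_j)\,k_{u/N}(\pm x_i,x_j)$. Then $D_N^+\to\sigma(w^2)\,\Theta_c(u)$ and $D_N^-\to\sigma(w(2-w))$, where*
$$
\Theta_c(u)=\sum_{j\in\mathbb Z}e^{-uc^2j^2}+\frac{\sqrt\pi}{c\sqrt u}\sum_{k\neq0}e^{-u\pi^2k^2/c^2}.
$$

**Theorem 6.** *For finitely supported $\mu,\nu$ on $\mathbb R^3$, an integer $p\ge1$ and any $c>0$,*
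$$
\lim_{N\to\infty}N^{5/2}\operatorname{Var}S_N^w(f)=\kappa\,\sigma(w^2)\,Z(c),\qquad
Z(c)=\frac{2\zeta(5)}{c^5}+\frac{4c^3}{135}.
$$

**Proof.** For even $g$, we have $\sigma(wg)=\sigma(g)$ and $\|wg\|_{H^3}\le C\|g\|_{H^3}$. By Lemma 4, $(S_N^w)$ is therefore regular. Lemma 5 and $\sigma(w)=1$ give
$$
\mathcal E_N(u)=\tfrac12(D_N^++D_N^-)-1\longrightarrow\tfrac12\sigma(w^2)\,(\Theta_c(u)-1).
$$
Integrating term by term, and using $\zeta(4)=\pi^4/90$,
$$
\mathcal M[\Theta_c-1]=\frac{2\zeta(5)}{c^5}+\frac{\sqrt\pi}{c\,\Gamma(5/2)}\cdot\frac{2\zeta(4)c^4}{\pi^4}=Z(c).
$$
Both parts of Lemma 3 now apply. $\square$

We make three comments. First, the data enter the limit only through $\kappa$, so the same $c$ is best for every pair with $\kappa>0$. Second, the two terms of $Z$ come from the gaps between successive turns and from the gaps along a turn. The minimum is attained at
$$
c_\star=\big(225\,\zeta(5)/2\big)^{1/8}=1.8128\ldots,
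$$
where $Z(c_\star)=0.28244\ldots$, against $Z(1.8)=0.28255\ldots$. Third, the convergence is for fixed measures. The following bound is uniform, and still decays faster than $N^{-2}$.

**Proposition 7.** *Let $p\ge2$ be real, and let $\mu,\nu$ be any probability measures on $\mathbb R^3$ whose $p$-th moments have a finite sum $m_p$. Then $\operatorname{Var}S_N(f)\le C\,m_p^2\,N^{-9/4}$, where $C$ depends only on $p$ and $c$.*

**Proof.** Couplings of the projections lift to couplings of $\mu$ and $\nu$. Hence $f(x)$ is the infimum of $\mathbb E|x\cdot(X-X')|^p$ over all couplings $(X,X')$ of $\mu,\nu$. These functions of $x$ have gradient and spherical Laplacian bounded by $K=Cm_p$. Their infimum $f$ is thus $K$-Lipschitz and, as a continuous infimum of supersolutions, satisfies $\Delta f\le K$ in the sense of distributions.

It follows that $\rho=(K-\Delta f)\sigma$ is a nonnegative measure. Testing it against a bump function and integrating by parts once shows that caps of radius $r$ have mass at most $CKr$. For $\ell\ge1$, Bernstein's bound $|P_\ell(\cos d)|\le(\ell\sin d)^{-1/2}$ then gives
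$$
\lambda_\ell^2e_\ell(f)=a_\ell(\rho)\le C\ell^{1/2}\iint(\sin d(x,y))^{-1/2}\,\mathrm d\rho(x)\,\mathrm d\rho(y)\le CK^2\ell^{1/2}.
$$
By (1), the variance is at most
$$
CK^2\sum_{\ell\ge2\text{ even}}\lambda_\ell^{-9/4}a_\ell(S_N)=\frac{CK^2N^{-9/4}}{\Gamma(9/4)}\int_0^\infty u^{5/4}\mathcal E_N(u)\,\mathrm du,
$$
and the integral is bounded by (4). $\square$

## 5 Two new estimators

### 5.1 A folded spiral

Since $f$ is even, it is natural to put all nodes in one hemisphere. We do so with a smooth transition at the equator, which preserves (R2). Fix $\eta\in(0,1)$, and take $w$ as in Section 4, with $0\le w\le2$ and $w=0$ on $[-1,-\eta]$. Let $F_N=S_{N'}^w$, where $N'=\lfloor(2N-1)/(1+\eta)\rfloor$.

**Corollary 8.** *The rule $F_N$ is unbiased, has at most $N$ nonzero weights, and satisfies*
$$
\lim N^{5/2}\operatorname{Var}F_N(f)\le2^{-3/2}(1+\eta)^{5/2}\,\kappa\,Z(c).
$$

**Proof.** At most $((1+\eta)N'+1)/2\le N$ heights exceed $-\eta$. Moreover, $\sigma(w^2)\le2\sigma(w)=2$. Apply Theorem 6. $\square$

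### 5.2 Patches of triangular lattice

A further gain comes from the local arrangement of the nodes. Lattice rules with smooth boundary layers go back to Sobolev (see Sobolev and Vaskevich, 1997), and locally lattice designs were studied by Stein (1995). We adapt these ideas to even functions on the sphere.

Let $\Lambda$ be the triangular lattice of covolume $4\pi$. Its dual $\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\}$ has covolume $\pi$. Set
$$
Z_\triangle=\sum_{\xi\in\Lambda^*\setminus0}|\xi|^{-5}=\Big(\frac{\sqrt3}{2\pi}\Big)^{5/2}\sum_{(m,n)\neq(0,0)}(m^2+mn+n^2)^{-5/2}=0.26978\ldots
$$

**Proposition 9.** *For every $\varepsilon>0$, there is a consistent sequence of isotropic $N$-node rules with nonnegative weights, unbiased on even functions, such that*
$$
\limsup N^{5/2}\,\mathrm{MSE}(Q_N,f)\le2^{-3/2}(1+\varepsilon)\,\kappa\,Z_\triangle
$$
*for all finitely supported $\mu,\nu$ and all integers $p\ge1$.*

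**Proof.** Fix $\eta>0$. Cut a hemisphere into small geodesic triangles. Let $\chi_k$ be twice the indicator of the $k$-th triangle, convolved with a narrow, smooth, zonal probability density. Then $0\le\chi_k\le2$, and $w=\sum_k\chi_k$ satisfies $w(x)+w(-x)=2$. If the triangles and the mollifier are small enough, then:

- $\sum_k\sigma(\operatorname{supp}\chi_k)<(1+\eta)/2$;
- each support is disjoint from its antipode;
- each support is covered by a Lambert equal-area chart $\Phi_k$, from a planar disc to the sphere, with $\|D\Phi_k\|\le1+\eta$.

Draw independent uniform shifts $s_k\in\mathbb R^2/\Lambda$, and set
$$
Q^{(k)}=\frac1N\sum_{y\in h(\Lambda+s_k)}\chi_k(\Phi_k(y))\,\delta_{\Phi_k(y)},
$$
so that $\mathbb EQ^{(k)}=\chi_k\sigma$. Our rule is a uniform rotation of $\sum_kQ^{(k)}$. It is unbiased on even functions and satisfies (R1). For large $N$, it has at most $(1+\eta)N/2$ nonzero weights.

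To check (R2), let $G=(\chi_kg)\circ\Phi_k$. Poisson summation and the Cauchy–Schwarz inequality give
$$
|Q^{(k)}(g)-\sigma(\chi_kg)|\le C\sum_{\xi\in\Lambda^*\setminus0}|\hat G(\xi/h)|\le Ch^3\Big(\sum_{\xi\in\Lambda^*}|\xi/h|^6|\hat G(\xi/h)|^2\Big)^{1/2}.
$$
The frequencies $\xi/h$ are uniformly separated, and $G$ is supported in a fixed compact set. The Plancherel–Pólya inequality, applied to the third derivatives of $G$, bounds the right-hand side by $Ch^3\|g\|_{H^3}$.

By independence, and since $w\sigma$ vanishes on harmonics of even degree $\ell\ge2$, $\mathcal E_N(u)$ is at most the sum over $k$ of
$$
\sum_{\ell\ge0\text{ even}}e^{-u\lambda_\ell/N}\big(\mathbb E\,a_\ell(Q^{(k)})-a_\ell(\chi_k\sigma)\big).\tag{5}
$$
The kernel associated with this sum is $\frac12(k_{u/N}(x,y)+k_{u/N}(x,-y))$, and its second half is negligible on $\operatorname{supp}\chi_k$.

At scale $h$, the nodes of $Q^{(k)}$ around a given node converge to $A\Lambda$, where $A$ is the differential of $\Phi_k$ there. Since $|\det A|=1$, localization and Poisson summation show that (5) converges to
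$$
\frac12\int\chi_k^2\Big(\frac1u\sum_{y\in\Lambda}e^{-|Ay|^2/(4u)}-1\Big)\mathrm d\sigma
=\frac12\int\chi_k^2\sum_{\xi\in\Lambda^*\setminus0}e^{-u|A^{-T}\xi|^2}\,\mathrm d\sigma .
$$
Now $|A^{-T}\xi|\ge|\xi|/(1+\eta)$ and $\sum_k\sigma(\chi_k^2)\le2$. Lemma 3 yields $\limsup N^{5/2}\,\mathrm{MSE}\le2(1+\eta)^5\kappa Z_\triangle$. To conclude, use the parameter $\lfloor2N/(1+\eta)\rfloor$ in place of $N$, and choose $(1+\eta)^{15/2}\le1+\varepsilon$. $\square$

## 6 Lower bounds for isotropic quadratures

Let $\Psi(v)=1/v-1$ for $v\le1/2$, and $\Psi(v)=e^{2-4v}$ for $v\ge1/2$. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_1$. With $\Gamma(\cdot,\cdot)$ the upper incomplete Gamma function, define
$$
B_\pm=\mathcal M[\Psi]=\frac{\frac7{15}2^{-3/2}+\frac{e^2}{32}\Gamma(\frac52,2)}{\Gamma(5/2)}=0.2509\ldots,\qquad
B_+=\sum_{m\ge1}\frac{(2/j_m)^5}{J_0(j_m)^2}=0.2676\ldots
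$$

**Theorem 10.** *Let $\mu,\nu$ be finitely supported on $\mathbb R^3$, and let $p\ge1$ be an integer. Every consistent sequence of isotropic $N$-node rules satisfies*
$$
\liminf_{N\to\infty}N^{5/2}\,\mathrm{MSE}(Q_N,f)\ge2^{-3/2}\,\kappa\,B_\pm .
$$
*If the weights are nonnegative, $B_\pm$ can be replaced by $B_+$.*

### 6.1 Real weights

We encode the rule in a matrix of rank at most $N$. Comparing the trace and the rank of such a matrix is the idea behind Welch's bound and behind the variant of Schur's product theorem of Vybíral (2020), which Hinrichs et al. (2021) apply to quadrature. Using the total trace alone would give $(1/v-1)_+$ in place of $\Psi$, and a constant of about $0.20$. We use the fact that the trace of *each* harmonic block is known. The resulting thresholding resembles the water-filling solution for frame potentials (Casazza et al., 2006).

For even $n$, the classical expansion of a monomial in Legendre polynomials reads
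$$
(n+1)t^n=\sum_{\ell\text{ even}}(2\ell+1)\beta_{n,\ell}P_\ell(t),\qquad
\beta_{n,\ell}=\prod_{i=0}^{\ell/2-1}\frac{n-2i}{n+2i+3},
$$
with $\beta_{n,\ell}=0$ for $\ell>n$. The $i$-th factor is $(1-y_i)/(1+y_i)$, where $y_i=(4i+3)/(2n+3)$, and $\sum_i2y_i=\lambda_\ell/(2n+3)$. Consequently,
$$
0\le\beta_{n,\ell}\le e^{-\lambda_\ell/(2n+3)},\qquad
\log\beta_{n,\ell}=-\frac{\lambda_\ell}{2n+3}+O(\ell^4/n^3)\quad\text{for }\ell\le n/2.\tag{6}
$$

**Lemma 11.** *Let $Q=\sum_{i=1}^Nw_i\delta_{x_i}$ have real weights. For $\tau>0$, let $\phi_\tau(b)=\tau^2-(\tau-b)_+^2$. Then, for every integer $m\ge1$,*
$$
\frac{(2m+1)^2}{4m+1}\sum_{\ell\ge2\text{ even}}\beta_{4m,\ell}\,a_\ell(Q)\ \ge\ Q(1)^2\Big(\sum_{\ell\ge0\text{ even}}(2\ell+1)\,\phi_\tau(\beta_{2m,\ell})-N\tau^2\Big).
$$

**Proof.** Let $v(x)$ be the vector with entries $\beta_{2m,\ell}^{1/2}\mathsf Y_k^\ell(x)$, for even $\ell\le2m$. Then $v(x)\cdot v(y)=(2m+1)(x\cdot y)^{2m}$. Set
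$$
s=Q(1),\qquad T=\int vv^T\,\mathrm dQ,\qquad D=\int vv^T\,\mathrm d\sigma=\operatorname{diag}(\beta_{2m,\ell}).
$$
The squared Frobenius norm $\|T-sD\|^2$ is the double integral of $(2m+1)^2(x\cdot y)^{4m}$ against $Q-s\sigma$. This is the left-hand side of the claim.

Let $U=\operatorname{diag}(\max(\beta_{2m,\ell},\tau))$. Both $D$ and $U$ are scalar on each degree, and $\sum_k\mathsf Y_k^\ell(x)^2=2\ell+1$ for all $x$. Hence
$$
\operatorname{Tr}(TD)=s\operatorname{Tr}D^2,\qquad\operatorname{Tr}(TU)=s\operatorname{Tr}(DU).
$$
Let $\Pi$ be the orthogonal projection onto the range of $T$, which has rank at most $N$. Since $U^2-\tau^2I$ is positive semidefinite,
$$
\|\Pi U\|^2=\operatorname{Tr}(\Pi U^2)\le N\tau^2+\operatorname{Tr}(U^2-\tau^2I).
$$
Expanding $\|T-s\Pi U\|^2\ge0$ gives $\|T\|^2\ge s^2(2\operatorname{Tr}(DU)-\|\Pi U\|^2)$. Therefore
$$
\|T-sD\|^2=\|T\|^2-s^2\operatorname{Tr}D^2\ \ge\ s^2\Big(\operatorname{Tr}\big(\tau^2I-(U-D)^2\big)-N\tau^2\Big).
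$$
As $\phi_\tau(0)=0$, this is the right-hand side of the claim. $\square$

**Proof of Theorem 10 for real weights.** Fix $u>0$, and let $m$ be the largest integer with $8m+3\le N/u$. Then $(2m+1)^2/(4m+1)\sim N/(8u)$. By (6), $\beta_{4m,\ell}\le e^{-u\lambda_\ell/N}$, and $\beta_{2m,\ell}\to e^{-2ur}$ whenever $\lambda_\ell/N\to r$.

We have $2\ell+1=\frac12(\lambda_{\ell+1}-\lambda_{\ell-1})$, and $\phi_\tau\ge0$ on $[0,1]$. Fatou's lemma thus gives
$$
\liminf\frac1N\sum_{\ell\text{ even}}(2\ell+1)\phi_\tau(\beta_{2m,\ell})\ge\frac12\int_0^\infty\phi_\tau(e^{-2ur})\,\mathrm dr=\frac1{4u}\int_0^1\frac{\phi_\tau(b)}b\,\mathrm db .
$$
Take expectations in Lemma 11. Since $\mathbb E\,Q_N(1)^2\to1$ by consistency,
$$
\liminf\mathcal E_N(u)\ge2\int_0^1\frac{\phi_\tau(b)}b\,\mathrm db-8u\tau^2=
\begin{cases}4\tau-1-8u\tau^2,&\tau\ge1,\\[2pt] \tau^2(3-2\log\tau-8u),&\tau\le1.\end{cases}
$$
Choose $\tau=1/(4u)$ if $u\le1/4$, and $\tau=e^{1-4u}$ otherwise. In both cases the bound equals $\Psi(2u)$. Since $\mathcal M[\Psi(2\,\cdot)]=2^{-5/2}B_\pm$, Lemma 3 concludes. $\square$

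### 6.2 Nonnegative weights

Here we use the linear programming method of Cohn and Kumar (2007), with the roles of space and frequency exchanged. The auxiliary function comes from Cohn and de Courcy-Ireland (2018, Theorem 1.4 and Section 4), in dimension two and at density $1/(2\pi)$. For every $u>0$, they construct a radial, continuous, integrable, positive definite function $V$ on $\mathbb R^2$ such that
$$
V(\xi)\le e^{-u|\xi|^2},\qquad
\frac1{2\pi}\int V-V(0)=\sum_{m\ge1}\frac{e^{-uj_m^2/2}}{J_0(j_m)^2}.\tag{7}
$$

**Proof of Theorem 10 for nonnegative weights.** We may assume that $\kappa>0$, and work along a subsequence on which $N^{5/2}\,\mathrm{MSE}(Q_N,f)$ converges to a finite lower limit. Then (1), Proposition 2 and consistency give, for large $N$,
$$
\sum_{\ell\ge0\text{ even}}(1+\lambda_\ell/N)^{-3}\,\mathbb E\,a_\ell(Q_N)\le C.\tag{8}
$$
For a radial $g$ on $\mathbb R^2$, write $\tilde g(\xi)=\frac1{4\pi}\int g(y)e^{-\mathrm i\xi\cdot y}\mathrm dy=\frac12\int_0^\infty g(r)J_0(|\xi|r)\,r\,\mathrm dr$.

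Suppose first that $g\ge0$ is smooth and compactly supported. Expand $G_N(x,y)=Ng(d(x,y)/h)$ as $\sum_\ell(2\ell+1)g_{N,\ell}P_\ell(x\cdot y)$, so that
$$
g_{N,\ell}=\frac12\int_0^\infty g(r)P_\ell(\cos hr)\frac{\sin hr}h\,\mathrm dr .
$$
By the Mehler–Heine formula, $g_{N,\ell}-\tilde g(h\sqrt{\lambda_\ell})\to0$ uniformly for bounded $\lambda_\ell/N$. Both terms are $O((1+\lambda_\ell/N)^{-4})$, because $(1-h^2\Delta)^4G_N(x,\cdot)$ is bounded in $L^1(\sigma)$ and $\tilde g$ is a Schwartz function.

Keeping only diagonal terms and using the Cauchy–Schwarz inequality,
$$
\sum_{\ell\text{ even}}g_{N,\ell}\,a_\ell(Q_N)=\frac12\sum_{i,j}w_iw_j\big(G_N(x_i,x_j)+G_N(x_i,-x_j)\big)\ge\frac{g(0)}2\,Q_N(1)^2 .
$$
In view of (8), it follows that
$$
\liminf\sum_{\ell\ge2\text{ even}}\tilde g\big(h\sqrt{\lambda_\ell}\big)\,\mathbb E\,a_\ell(Q_N)\ge\tfrac12g(0)-\tilde g(0).\tag{9}
$$

Now let $g(y)=\frac1\pi\int V(\xi)e^{\mathrm i\xi\cdot y}\mathrm d\xi$. By Bochner's theorem, $g$ is continuous, nonnegative and integrable, and $\tilde g=V$. Let $g_R$ be its restriction to the disc of radius $R$, so that $\tilde g_R\to V$ uniformly. Let $\varphi$ be a smooth, radial, compactly supported probability density whose Fourier transform satisfies $0\le\hat\varphi\le1$.

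The transform of $g_R*\varphi$ is $\tilde g_R\hat\varphi\le e^{-u|\xi|^2}+\|\tilde g_R-V\|_\infty\hat\varphi$. Applying (9) to $g_R*\varphi$, and (8) to the error term, we get
$$
\liminf\mathcal E_N(u)\ge\tfrac12(g_R*\varphi)(0)-\tilde g_R(0)-C_\varphi\|\tilde g_R-V\|_\infty .
$$
Let $R\to\infty$, and then shrink $\varphi$ to a point mass. This gives $\liminf\mathcal E_N(u)\ge\frac1{2\pi}\int V-V(0)$. Applying $\mathcal M$ to the series in (7) gives $2^{-5/2}B_+$, and Lemma 3 concludes. $\square$

## 7 Discussion

The table collects our results for finitely supported measures on $\mathbb R^3$, integer $p$ and $\kappa>0$. The gain is the asymptotic ratio of the mean squared error of the spiral with $c=1.8$ to that of the competitor. The second and third rows are approached as $\eta,\varepsilon\to0$. The last two rows concern all consistent isotropic rules.

| Rule with $N$ nodes | Asymptotic $N^{5/2}\,\mathrm{MSE}/\kappa$ | Gain |
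|---|---|---|
| Spiral, $c=1.8$ | $Z(1.8)\approx0.2826$ | $1$ |
| Folded spiral | $\le2^{-3/2}Z(1.8)\approx0.0999$ | $>2.82$ |
| Triangular patches | $\le2^{-3/2}Z_\triangle\approx0.0954$ | $>2.96$ |
| Any nonnegative weights | $\ge2^{-3/2}B_+\approx0.0946$ | $<3$ |
| Any real weights | $\ge2^{-3/2}B_\pm\approx0.0887$ | $<3.19$ |

The bound $3$ needs only the first five terms of $B_+$, which sum to more than $0.2667$.

The recommendation of Petrovic et al. (2026) in dimension three is thus close to final in this regime. Nearly all the available gain comes from the evenness of the integrand. Once the spiral is folded with a small $\eta$, no consistent isotropic point process with equal weights can lower the asymptotic variance by $6\%$, however repulsive it is.

For nonnegative weights, our two constants differ by less than $1\%$. The planar case of Conjecture 9.4 of Cohn and Kumar (2007) asks for functions $V$ that turn the series in (7) into the triangular lattice sum, and sharp minorants are announced by OpenAI (2026). We have not checked that preprint and do not use it. Given such functions, the proof in Section 6.2 replaces $B_+$ by $Z_\triangle$, and the best gain is exactly $2^{3/2}Z(1.8)/Z_\triangle=2.962\ldots$. Whether signed weights can do strictly better remains open.

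Two limitations should be kept in mind. Apart from Proposition 7, our error estimates are limits for fixed measures, and we do not quantify how large $N$ must be for a given number of atoms. Moreover, Theorem 10 does not cover methods whose nodes or weights depend on the data, such as fitted importance sampling.

## References

- R. Bauer. Distribution of points on a sphere with application to star catalogs. *J. Guid. Control Dyn.*, 2000.
- C. Beltrán, J. Marzo and J. Ortega-Cerdà. A set of points with optimal $L^2$ spherical cap discrepancy. arXiv:2609.27708, 2026.
- J. Brauchart, E. Saff, I. Sloan and R. Womersley. QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Math. Comp.*, 2014.
- P. Casazza, M. Fickus, J. Kovačević, M. Leon and J. Tremain. A physical interpretation of tight frames. In *Harmonic Analysis and Applications*, Birkhäuser, 2006.
- F. Clément and S. Steinerberger. Fast approximation of sliced Wasserstein distances. arXiv:2612.11511, 2026.
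- H. Cohn and M. de Courcy-Ireland. The Gaussian core model in high dimensions. *Duke Math. J.*, 2018.
- H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.
- D. Hardin, T. Michaels and E. Saff. A comparison of popular point configurations on $\mathbb S^2$. arXiv:1607.04590, 2016.
- A. Hinrichs, D. Krieg, E. Novak and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity*, 2021.
- O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.*, 1928.
- R. Leluc, A. Dieuleveut, F. Portier, J. Segers and A. Zhuman. Sliced-Wasserstein estimation with spherical harmonics as control variates. *ICML*, 2024.
- K. Nguyen, N. Bariletto and N. Ho. Quasi-Monte Carlo for 3D sliced Wasserstein. *ICLR*, 2024.
- OpenAI. An atomic certificate for triangular-lattice universal optimality. Preprint, github.com/openai/math, 2026.
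- V. Petrovic, R. Bardenet and A. Desolneux. Repulsive Monte Carlo on the sphere for the sliced Wasserstein distance. *TMLR*, 2026. arXiv:2509.10166.
- E. Rakhmanov, E. Saff and Y. Zhou. Minimal discrete energy on the sphere. *Math. Res. Lett.*, 1994.
- S. L. Sobolev and V. L. Vaskevich. *The Theory of Cubature Formulas*. Kluwer, 1997.
- M. L. Stein. Locally lattice sampling designs for isotropic random fields. *Ann. Statist.*, 1995.
- G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.
- E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*. Oxford, 2nd edition, 1986.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020.

## A Appendix

Let $t(\theta)=N\sin^2(\theta/2)$, so that $t(\theta_i)=i-\frac12$ and $t'(\theta)=\frac N2\sin\theta$. Constants may depend on $c$.

### A.1 Proof of Lemma 4

**Counting nodes.** Consider a cap of radius $h$ whose center has colatitude $\theta$. If the center is within $3h$ of a pole, the cap contains at most $5$ nodes, since $t(\vartheta)\le N\vartheta^2/4$.

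Otherwise, its points have colatitudes in $[\theta-h,\theta+h]$, and longitudes in an interval of length $Ch/\sin\theta$. The parameters $\vartheta$ for which $\gamma(\vartheta)$ meets both conditions form $O(1)$ intervals of length at most $Ch^2/\sin\theta$. On each of them, $t$ increases by $O(1)$. This proves (R1).

**High degrees.** Write $a_\ell=a_\ell(S_N)$. By duality, it suffices to show that $\sum_{\ell\ge1}\lambda_\ell^{-3}a_\ell\le CN^{-3}$. By (3), $\sum_{\lambda_\ell\le RN}a_\ell\le CR$ for $R\ge1$. Summing dyadically handles the degrees $\ell>\delta\sqrt N$, for any fixed $\delta>0$.

For $1\le\ell\le\delta\sqrt N$ and $\delta$ small, we prove that
$$
\Big|\frac1N\sum_i\mathsf Y(x_i)\Big|\le C\ell h^3\tag{10}
$$
for every real homogeneous harmonic polynomial $\mathsf Y$ of degree $\ell$ with $|\mathsf Y|\le1$ on the sphere. Harmonics of unit $L^2$ norm are bounded by $\sqrt{2\ell+1}$. So (10) gives $a_\ell\le C\ell^3N^{-3}$, which is enough.

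**From the sphere to the curve.** Let $I=\frac12\int_0^\pi\mathsf Y(\gamma(\theta))\sin\theta\,\mathrm d\theta$. In spherical coordinates, $\mathsf Y=\sum_{|m|\le\ell}y_m(\theta)e^{\mathrm im\varphi}$. Each $y_m$ is a trigonometric polynomial of degree at most $\ell$, bounded by one. The term $m=0$ contributes $\sigma(\mathsf Y)=0$ to $I$.

For $m\neq0$, $y_m$ vanishes at $0$ and $\pi$, so $y_m\sin\theta$ has double zeros there. By Leibniz's rule and Bernstein's inequality, its $k$-th derivative at these points has modulus at most $(\ell+1)^k-\ell^k\le k(\ell+1)^{k-1}$.

Take $\delta\le c/4$, so that $\ell+1\le\omega/2$. Integrate by parts repeatedly against $e^{\mathrm im\omega\theta}$. The remainders tend to zero geometrically, and we obtain
$$
|I|\le\sum_{m\neq0}\sum_{k\ge2}\frac{k(\ell+1)^{k-1}}{(|m|\omega)^{k+1}}\le C\ell h^3 .
$$

**From the curve to the nodes.** Choose $A,B\in[-1,1]$ such that the entire function $G(\theta)=\mathsf Y(\gamma(\theta))-A-B\cos\theta$ vanishes at $0$ and $\pi$. The nodes integrate $A+Bz$ exactly.

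Let $L_\pm$ be the upper and lower halves of the boundary of the rectangle $[0,\pi]+\mathrm i[-h,h]$, both oriented from $0$ to $\pi$. In this rectangle, $t$ is real only on the real axis and on the vertical sides. On those sides, it stays within $\sinh^2(1/2)<1/2$ of $0$ or $N$. The zeros of $1+e^{2\pi\mathrm it}$ in the rectangle are therefore exactly the $\theta_i$. The residue theorem gives the Abel–Plana type identity
$$
\sum_i\mathsf Y(x_i)-NI=\sum_iG(\theta_i)-\int_0^\pi Gt'\,\mathrm d\theta=-\sum_\pm\int_{L_\pm}\frac{G\,t'}{1+e^{\mp2\pi\mathrm it}}\,\mathrm d\theta .\tag{11}
$$
We estimate the parts where $\alpha=\operatorname{Re}\theta\le\pi/2$. The other parts are treated in the same way from the south pole, using $t(\pi-\theta)=N-t(\theta)$. Put $r=|\theta|/h$.

If $\alpha\le h/2$, then $|t|\le\sinh^2(\sqrt5/4)<0.35$, and the denominator is bounded away from zero. If $\alpha\ge h/2$, then $\pm\operatorname{Im}t=\frac N2\sin\alpha\sinh h\ge\alpha/(\pi h)$ on $L_\pm$. In both cases, $|1+e^{\mp2\pi\mathrm it}|^{-1}\le Ce^{-2r}$.

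Since $\omega h=c$, we have $|\gamma(\theta)-\gamma(0)|\le C|\theta|$ on the contour. Kellogg (1928) shows that a real homogeneous polynomial of degree $\ell$, bounded by one on the sphere, has gradient bounded by $\ell$ there. Iterating, the partial derivatives of order $k$ of $\mathsf Y$ at $\gamma(0)$ are bounded by $\ell^k$. Taylor's formula then gives
$$
|G(\theta)|\le C\ell|\theta|e^{C_0\ell|\theta|}\le C\ell h\,r\,e^{C_0\delta r},
$$
with $C_0$ depending only on $c$. Finally, $|t'|\le Cr/h$.

For $\delta\le1/C_0$, the integrand in (11) is thus at most $C\ell r^2e^{-r}$, and the integrals are $O(\ell h)$. Dividing by $N$ proves (10). $\square$

### A.2 Proof of Lemma 5

Let $K_N(x)=\frac1N\sum_jk_{u/N}(x,x_j)$, which is bounded by (R1). By localization, $w(z_j)$ may be replaced by $w(\pm z_i)$ in $D_N^\pm$. Small neighborhoods of the poles contain a small fraction of the nodes. It therefore suffices to prove, for every continuous $W$ with compact support in $(0,\pi)$, that
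$$
\frac1N\sum_iW(\theta_i)K_N(x_i)\to\Theta_c(u)\,\overline W,\qquad
\frac1N\sum_iW(\theta_i)K_N(-x_i)\to\overline W,\tag{12}
$$
where $\overline W=\frac12\int_0^\pi W(\theta)\sin\theta\,\mathrm d\theta$.

**The spiral at scale $h$.** Let $x$ have longitude $\varphi$, and colatitude $\theta$ in a fixed compact subset of $(0,\pi)$. The curve crosses the meridian of $x$ at the parameters $\vartheta_k=(\varphi+2\pi k)/\omega$.

A node $x_j$ at distance $O(h)$ from $x$ satisfies $\theta_j-\vartheta_k=O(h^2)$ for a unique $k$. Then $j-\frac12-t(\vartheta_k)=\frac N2\sin\theta\,(\theta_j-\vartheta_k)+O(h)$, and so
$$
N\,d(x,x_j)^2=N(\vartheta_k-\theta)^2+4c^2\big(j-\tfrac12-t(\vartheta_k)\big)^2+O(h).
$$
Conversely, every pair $(k,j)$ for which these two terms are bounded gives such a node.

Let $q(v)=\sum_{j\in\mathbb Z}e^{-c^2(j-v)^2/u}$. This smooth $1$-periodic function has mean $\bar q=\sqrt{\pi u}/c$. By localization, uniformly in $x$,
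$$
K_N(x)=\frac1u\sum_{k\in\mathbb Z}e^{-N(\vartheta_k-\theta)^2/(4u)}\,q\big(t(\vartheta_k)+\tfrac12\big)+o(1).\tag{13}
$$
For any $i$, the argument of $q$ equals $t(\vartheta_k)-t(\theta_i)$ modulo one.

**Seen from a node.** For $x=x_i$, take $\varphi=\omega\theta_i$. Then $\vartheta_k=\theta_i+2\pi k/\omega$ and, for fixed $k$,
$$
t(\vartheta_k)-t(\theta_i)=\frac{\pi k\sqrt N}c\sin\theta_i+\frac{\pi^2k^2}{c^2}\cos\theta_i+O(h).
$$
This phase changes by $O(h)$ between consecutive nodes in the support of $W$. The average over $i$ may thus be replaced by the integral against $\frac12\sin\theta\,\mathrm d\theta$.

For $k\neq0$, the nonconstant Fourier modes of $q$ contribute $o(1)$. This follows from the Riemann–Lebesgue lemma in the variable $\sin\theta$, on each side of $\pi/2$. The first limit in (12) is therefore $\overline W$ times
$$
\frac1u\Big(q(0)-\bar q+\bar q\sum_{k\in\mathbb Z}e^{-\pi^2k^2/(c^2u)}\Big).
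$$
By Poisson summation, $(q(0)-\bar q)/u$ is the second term of $\Theta_c(u)$, and the rest is the first term.

**Seen from an antipode.** For $x=-x_i$, take $\theta=\pi-\theta_i$ and $\varphi=\omega\theta_i+\pi$. Set $\alpha_k=\frac\pi2-\frac{(2k+1)\pi}{2\omega}$ and $v=(\theta_i-\alpha_k)/h$. Then $\vartheta_k-\theta=2hv$ and, for bounded $v$,
$$
t(\vartheta_k)-t(\theta_i)=N\cos\alpha_k\cos(hv)=N\cos\alpha_k-\tfrac12v^2\cos\alpha_k+o(1).
$$
Insert this into (13) and sum over $i$ first. For given $k$, consecutive bounded values of $v$ are spaced by $(2+o(1))h/\sin\alpha_k$, and large values of $v$ contribute uniformly little. The second sum in (12) thus equals $h\sum_k\Omega(\alpha_k,N\cos\alpha_k)+o(1)$, where
$$
\Omega(\alpha,y)=\frac{W(\alpha)\sin\alpha}{2u}\int_{\mathbb R}e^{-v^2/u}\,q\big(y-\tfrac12v^2\cos\alpha\big)\,\mathrm dv .
$$

We now use van der Corput's third derivative test (Titchmarsh, 1986, Theorem 5.11). It states that if $|\phi'''|\asymp\delta$ on an interval of length $L\ge1$, then the sum of $e^{2\pi\mathrm i\phi(k)}$ over the integers of that interval is $O(L\delta^{1/6}+L^{1/2}\delta^{-1/6})$.

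For a fixed integer $n\neq0$, the phase $\phi(k)=nN\cos\alpha_k$ has $|\phi'''|\asymp h$ while $\alpha_k$ stays in a compact subinterval of $(0,\pi)$. Since $L=O(1/h)$, the sums are $o(1/h)$. By Weyl's criterion, the pairs $(\alpha_k,\,N\cos\alpha_k\bmod1)$ equidistribute there. The $\alpha_k$ are spaced by $\pi h/c$, so the second limit in (12) is
$$
\frac c\pi\int_0^\pi\!\!\int_0^1\Omega(\alpha,y)\,\mathrm dy\,\mathrm d\alpha=\frac c\pi\cdot\frac{\sqrt{\pi u}\,\bar q}u\,\overline W=\overline W.\qquad\square
$$
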